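\documentclass{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\RR}{\mathrm{RR}}
\newcommand{\SO}{\mathrm{SO}}

\title{The Stationary Error of Shuffling Stochastic Gradient Algorithms without a Noise Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Domingo-Enrich (2022) computed the stationary variances of stochastic gradient descent, heavy ball and Nesterov's method under sampling with replacement, random reshuffling (RR) and shuffle-once (SO), in a linear model that freezes the gradient noise at the minimizer. We compute the stationary mean squared error of the nine algorithms themselves, on smooth strongly convex sums. It equals the variance of the model plus an explicit nonnegative term, up to a relative error $O(\gamma/(1-\alpha))$, where $\gamma$ is the stepsize and $\alpha$ the momentum. This order is optimal, and the constant does not depend on the number $n$ of functions, the dimension or the momentum. The new term can reverse the ranking that the model predicts. Without momentum and at small stepsizes, SO beats RR on every problem with component condition number $\kappa$ once $n\ge\kappa^2/2$, and the constant $1/2$ is sharp. The term also accounts for discrepancies between the model and published simulations.
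\end{abstract}

\section{Introduction}

Let $x^\star$ be the minimizer of a finite sum $f=\frac1n\sum_{i=1}^nf_i$ on $\R^d$, with $n\ge2$. We study the iteration
\begin{equation}\label{eq:alg}
x_{k+1}=x_k+\alpha(x_k-x_{k-1})-\gamma\nabla f_{i_k}(w_k),\qquad w_k=x_k+\beta(x_k-x_{k-1}),
\end{equation}
where $0\le\beta\le\alpha<1$. It includes stochastic gradient descent (SGD, $\alpha=0$), SGD with momentum (SGDM, $\beta=0$) and the stochastic Nesterov method (SNAG, $\beta=\alpha$). Time is divided into epochs $\{nT,\dots,nT+n-1\}$. The indices may be independent and uniform (\emph{with replacement}, WR), follow a fresh uniform permutation in each epoch (\emph{random reshuffling}, RR), or follow one uniform permutation in all epochs (\emph{shuffle-once}, SO). With a constant stepsize the error
\[
\Err_T=\frac1n\sum_{k=nT}^{nT+n-1}\E\|x_k-x^\star\|^2
\]
levels off, and we ask at what value.

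Worst-case rates for shuffling have been studied extensively \cite{SS,MKR,Liu,Li}, but they do not give this value on a particular problem. The formulas we know of for it concern simplified dynamics. Ying et al.\ \cite{Ying} solve a linear long-term model of SGD-RR. Their bound on its mean squared distance to the algorithm has order $\gamma^2n$, which is the order of the error itself. Domingo-Enrich \cite{DE} treats all nine algorithms in the \emph{zero-th order noise model}, which replaces $\nabla f_i(x)$ by $\nabla f_i(x^\star)+\nabla^2f(x^\star)(x-x^\star)$. He expresses the stationary variance $V$ of the model through a power spectral density and finds that it decreases from WR to RR to SO. K\"uhn and Rosenow \cite{KR} study SGDM-RR under a similar approximation.

The simulations in \cite{DE} agree well with $V$ for $n=1000$. For $n=10$ they exceed it by a factor of up to seven, and they separate SGDM from SNAG although the model hardly does. The analysis of the true dynamics is left open there.

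\textbf{Our approach.} We expand the iterates around the zero-th order model. The model misses the product of the fluctuation of the Hessians with the fluctuation of the iterates. Under shuffling this product has a component at frequency zero, where the gain of the algorithm is of order one, and so it shifts the whole trajectory. The shift is deterministic for RR and random for SO. We compute its second moment and prove that all other corrections are negligible, uniformly in $n$ and $\alpha$.

\textbf{Contributions.} Write $h=\gamma/(1-\alpha)$.
\begin{itemize}
\item For all nine algorithms and non-quadratic $f_i$, the stationary error is $(1+O(h))(V+h^2D)$ with $D\ge0$ explicit (Theorem~\ref{thm:main}). The remainder is uniform in $n,d,\alpha,\beta$ and has optimal order.
\item The zero-th order model has relative error $O(h+1/n)$. For fixed $n$ it is wrong at leading order whenever $D>0$ (Corollary~\ref{cor:model}).
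\item For $hn\ll1$ we obtain closed forms (Sections~\ref{sec:SO} and~\ref{sec:RR}). For large $n$, the error is $h^2n$ times the gradient variance times $1/12$ for SO and $1/6$ for RR. These constants replace the values $2/\pi^2$ and $n^\delta/\pi^2$ in Propositions 2 and 3 of \cite{DE}, whose derivations pass through one-sided bounds.
\item We determine when SGD-SO beats SGD-RR at small stepsizes, and the sharp number of functions that guarantees it (Corollary~\ref{cor:rank}).
\end{itemize}

\textbf{Further related work.} For independent sampling the small-stepsize limit is well understood, without momentum \cite{DDB} and at fixed momentum \cite{Git,LZW}. Our contribution concerns mainly RR and SO. The mean second-order drift of shuffled SGD is known \cite{GOP,Smith}, also with momentum \cite{CS}, and so is the resulting $O(\gamma)$ bias of SGD-RR \cite{EVV}. The dependence of this drift on the order is studied in \cite{NPK}. The constant $1/6$ appears in \cite{KR} for the linear model. Shaw and Whalley \cite{SW} find the order in the stepsize of the error of SGDM-RR, with momentum tending to one. De Sa et al.\ \cite{DeSa} find exact constants for the decay of the loss on isotropic Gaussian data. Our expansion is of the type introduced in \cite{AMP}, and its first step is suggested in \cite[Appendix C.1]{DE}.

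\section{Preliminaries}\label{sec:prelim}

\textbf{Notation.} We translate so that $x^\star=0$ and set
\[
y_i=\nabla f_i(0),\quad A_i=\nabla^2f_i(0),\quad A=\nabla^2f(0),\quad B_i=A_i-A,\quad \Sigma=\frac1n\sum_iy_iy_i^\top,\quad\sigma^2=\operatorname{Tr}\Sigma .
\]
Thus $\sum_iy_i=0$ and $\sum_iB_i=0$. We write $\eps=1-\alpha$, so that $h=\gamma/\eps$, and $\nu=\alpha-\beta\eps\in[\alpha^2,\alpha]$. Matrices and tensors carry the operator norm, and $\|\cdot\|_p$ is the $L^p$ norm of a random vector. Constants in $\lesssim$ and $\asymp$ depend only on the numbers $\mu,L$ below. Constants in $O(\cdot)$ may also depend on $\sigma$.

\begin{assumption}\label{as:1}
Each $f_i$ is $C^4$, its derivatives of orders $2,3,4$ are bounded by $L$, and $\|y_i\|\le L$. The average $f$ is $\mu$-strongly convex, and $\sigma>0$.
\end{assumption}

\begin{assumption}\label{as:2}
For a sufficiently small $c_0=c_0(\mu,L)\in(0,1)$, we have $h\le c_0\eps$. Under RR and SO, in addition, either every $f_i$ is $\mu$-strongly convex or $hn\le c_0$.
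\end{assumption}

The two alternatives parallel those of \cite{MKR}. The first puts no restriction on $n$. The second allows nonconvex $f_i$, and it is the regime of Propositions 2 and 3 of \cite{DE}. We do not treat shuffling with large $hn$ when the $f_i$ are not strongly convex.

\textbf{The linear system.} For a bounded input $u=(u_k)_{k\in\mathbb Z}$, consider \eqref{eq:alg} with $\nabla f_{i_k}(w_k)$ replaced by $Aw_k+u_k$. Its bounded solution is given by convolutions $x=Hu$ and $w=Gu$, whose kernels $H_r,G_r$ vanish for $r\le0$. The transfer functions are
\[
H(z)=\sum_rH_rz^{-r}=-\gamma z\,p_A(z)^{-1},\qquad G(z)=(1+\beta-\beta z^{-1})H(z),
\]
where $p_\lambda(z)=(z-1)(z-\alpha)+\gamma\lambda((1+\beta)z-\beta)$. Note that $H(1)=G(1)=-A^{-1}$, and that
\begin{equation}\label{eq:phi}
G(z)=h\varphi(z)\,(\Id+AG(z)),\qquad \varphi(z)=-\frac{\eps((1+\beta)z-\beta)}{(z-1)(z-\alpha)}=\frac{\nu}{z-\alpha}-\frac1{z-1}.
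\end{equation}

\textbf{The power spectral density.} Extend the sampling scheme to negative times. The zero-th order model is $x^0=H(y_{i_k})_k$, $w^0=G(y_{i_k})_k$. Averaged over an epoch, the autocorrelation of $(y_{i_k})$ at lag $r$ is $\Sigma\int e^{\mathrm ir\omega}dS(\omega)$ \cite[Sections 3--5]{DE}. Here $S$ is a probability measure on the circle $(-\pi,\pi]$. It is uniform for WR, uniform on the $n-1$ nonzero multiples of $2\pi/n$ for SO, and equal to $r_n(\omega)\,d\omega/2\pi$ for RR, where
\begin{equation}\label{eq:rn}
r_n(\omega)=\frac{n}{n-1}\Big(1-\frac{\sin^2(n\omega/2)}{n^2\sin^2(\omega/2)}\Big)=\frac2{n(n-1)}\sum_{r=1}^{n-1}(n-r)(1-\cos r\omega).
\end{equation}
Let $\lambda_m$ be the eigenvalues of $A$, and $\sigma_m^2$ the diagonal entries of $\Sigma$ in a corresponding orthonormal eigenbasis. The variance computed in \cite{DE} is
\begin{equation}\label{eq:V}
V=\frac1n\sum_{k=0}^{n-1}\E\|x_k^0\|^2=\sum_{m=1}^d\sigma_m^2\int\frac{\gamma^2\,dS(\omega)}{|p_{\lambda_m}(e^{\mathrm i\omega})|^2}.
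\end{equation}

\section{Error computation under the true gradient noise}\label{sec:main}

The correction to $V$ depends on the problem through the vectors $\Gamma_{ij}=A^{-1}B_iy_j$. Define
\[
\bar\Gamma=\frac1n\sum_i\Gamma_{ii},\qquad \Omega=\frac1{n^2}\sum_{i,j}\|\Gamma_{ij}-\Gamma_{ji}\|^2,\qquad\Lambda_-=\frac{\Omega}{2(n-1)(n-2)},
\]
\[
\Lambda_+=\frac2{n^3(n-3)}\Big[\frac14\sum_{i,j}\|\Gamma_{ij}+\Gamma_{ji}\|^2-\frac{n^2\|\bar\Gamma\|^2}{n-1}-\frac n{n-2}\sum_i\|\Gamma_{ii}-\bar\Gamma\|^2\Big],
\]
with $\Lambda_-=0$ if $n=2$ and $\Lambda_+=0$ if $n\le3$. Sums over $\zeta$ range over the $n$-th roots of unity other than $1$. Put
\[
\bar\varphi=\frac1{n-1}\sum_\zeta\varphi(\zeta),\qquad \chi=\sum_{r=1}^{n-1}\frac{(n-r)\alpha^{r-1}}{n(n-1)}=\frac{n\eps-1+\alpha^n}{n(n-1)\eps^2}.
\]

\begin{theorem}\label{thm:main}
Under Assumptions \ref{as:1} and \ref{as:2}, for each of the three schemes and all $x_{-1},x_0\in\R^d$,
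\[
\limsup_{T\to\infty}\big|\Err_T-V-h^2D\big|\le\frac{C(\mu,L)}{\sigma^2}\,h\,V,
\]
where
\begin{align*}
D_{\mathrm{WR}}&=0,\qquad\qquad D_{\RR}=\big(\tfrac12-\nu\chi\big)^2\|\bar\Gamma\|^2,\\
D_{\SO}&=\bar\varphi^2\|\bar\Gamma\|^2+\Lambda_-\sum_\zeta(\operatorname{Im}\varphi(\zeta))^2+\Lambda_+\sum_\zeta(\operatorname{Re}\varphi(\zeta)-\bar\varphi)^2 .
\end{align*}
\end{theorem}

Below, $\Err$ denotes any limit point of $\Err_T$. Both assumptions are in force everywhere except in Proposition~\ref{prop:sharp}(ii).

\begin{corollary}\label{cor:model}
We have $\Err=(1+O(h+1/n))V$. For a fixed problem and fixed $\alpha,\beta$, we have $\Err/V\to1$ as $\gamma\to0$ if and only if $D=0$.
\end{corollary}

\textbf{The shift.} Define $b=0$ for WR, and
\begin{equation}\label{eq:b}
b_{\SO}=-A^{-1}\frac1n\sum_{j=0}^{n-1}B_{i_j}w_j^0,\qquad b_{\RR}=-A^{-1}\frac1n\sum_{j=0}^{n-1}\E[B_{i_j}w_j^0].
\end{equation}
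The main step, proved in Appendix~\ref{app:main}, is that the algorithm has nearly the same error as $x^0+b$.

\begin{proposition}\label{prop:red}
$\limsup_{T\to\infty}\big|\Err_T-V-\E\|b\|^2\big|\lesssim hV/\sigma^2$.
\end{proposition}

This proves Theorem~\ref{thm:main} for WR. Propositions \ref{prop:SO}(i) and \ref{prop:RR}(i) complete the proof for SO and RR.

\textbf{Sharpness.} The order of the remainder cannot be improved. For SO, neither can the condition $\gamma\le c_0(1-\alpha)^2$, apart from its constant. The obstruction is parametric resonance, which Banman et al.\ \cite{Ban} identified for momentum methods with periodic data.

\begin{proposition}\label{prop:sharp}
(i) There is a problem with $n=2$ and $d=1$ on which SGD-SO satisfies $|\Err-V-h^2D|\sim hV/16$ as $\gamma\to0$.

(ii) There are a constant $C_1$ and problems with $d=1$, $L=4$, $1$-strongly convex $f_i$, $\gamma=C_1(1-\alpha)^2$ and arbitrarily small $h$, on which SGDM-SO and SNAG-SO have $V<\infty$ but $\limsup_T\Err_T=\infty$ for almost every initialization.
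\end{proposition}

\section{Error computation for Shuffle-Once algorithms}\label{sec:SO}

Under SO the shift is a doubly indexed permutation statistic. The first term of $D_\SO$ comes from its mean and the other two from its variance. The proofs are in Appendix~\ref{app:SO}.

\begin{proposition}\label{prop:SO}
(i) Under SO, $\big|\E\|b\|^2-h^2D_\SO\big|\lesssim hV/\sigma^2$.

(ii) If $hn\le c_0$, then $\Err=h^2(\sigma^2v_\SO+D_\SO)(1+O(hn+h/\eps))$, where
\[
v_\SO=\frac{n+1}{12}-\frac\alpha{n-1}\Big[\frac{n(1+\alpha^n)}{(1-\alpha^2)(1-\alpha^n)}-\frac1{\eps^2}\Big].
\]
\end{proposition}

The number $v_\SO$ is the same for SGDM and SNAG. The two methods are separated by $D$, since $\nu=\alpha$ for the first and $\nu=\alpha^2$ for the second.

\section{Error computation for Random Reshuffle algorithms}\label{sec:RR}

Under RR the contributions of successive permutations average out, and only the mean shift remains. The proofs are in Appendix~\ref{app:RR}.

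\begin{proposition}\label{prop:RR}
(i) Under RR, $\big|\|b\|^2-h^2D_\RR\big|\lesssim hV/\sigma^2$.

(ii) If $hn\le c_0$, then $\Err=h^2(\sigma^2v_\RR+D_\RR)(1+O(hn+h/\eps))$, where
\[
v_\RR=\frac{n+1}6-\frac{\alpha(1-2\alpha\chi)}{1-\alpha^2}.
\]
\end{proposition}

\textbf{Comparison of the schemes.} If $n\eps\ge1$, then $v_\SO=n/12+O(1/\eps)$ and $v_\RR=n/6+O(1/\eps)$. Moreover $D\lesssim1$, by \eqref{eq:Dbound} below. Hence for $1/\eps\le n\le c_0/h$, up to factors $1+O(hn+1/(n\eps))$,
\begin{equation}\label{eq:simple}
\Err_\SO\approx\frac{\gamma^2\sigma^2n}{12(1-\alpha)^2},\qquad\Err_\RR\approx\frac{\gamma^2\sigma^2n}{6(1-\alpha)^2}.
\end{equation}
For smaller $n$ the ranking depends on the problem. Let $e_\SO$ and $e_\RR$ be the limits of $\Err/\gamma^2$ as $\gamma\to0$, with the problem and $\alpha,\beta$ fixed.

\begin{corollary}\label{cor:rank}
(i) For SGD,
\[
e_\RR=\frac{(n+1)\sigma^2}6+\frac{\|\bar\Gamma\|^2}4,\qquad e_\SO=\frac{(n+1)\sigma^2}{12}+\frac{\|\bar\Gamma\|^2}4+\frac\Omega{24}.
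\]
Thus $e_\SO<e_\RR$ if and only if $\Omega<2(n+1)\sigma^2$.

(ii) Consider SGD on problems with $\mu\Id\preceq A_i\preceq\kappa\mu\Id$ for all $i$. If $n+1>(\kappa-1)^2/2$, then $e_\SO<e_\RR$ on all of them. For every $t\in(0,1/2)$ and all large $\kappa$, one of them has $n=\lfloor t\kappa^2\rfloor$ and $e_\SO>e_\RR$. With $n=\kappa\to\infty$, one can have $e_\SO/e_\RR\sim\kappa/16$.

(iii) On any fixed problem, as $\alpha\to1$, $e_\SO$ stays bounded and $e_\RR\sim n(n+1)\sigma^2/(24(1-\alpha))$.
\end{corollary}

\section{Comparison with experiments}

We ran no new simulations, and compare instead with the least squares simulations of \cite{DE}. The proofs do not rely on this section. In Table 1 there ($n=1000$), the measured errors of SGD-SO and SGD-RR are $2.12\cdot10^{-7}$ and $4.16\cdot10^{-7}$. Formula \eqref{eq:simple} gives $2.13\cdot10^{-7}$ and $4.25\cdot10^{-7}$.

In Tables 7 and 8 there ($n=10$, $\gamma=0.002$), the zero-th order model fails. The numbers $\|\bar\Gamma\|^2$ and $\Lambda_\pm$ are not reported, so we solve for them from three rows and predict the other seven. In units of $10^{-9}$ we get $\gamma^2\|\bar\Gamma\|^2=3.707$, $\gamma^2\Lambda_-=0.712$, $\gamma^2\Lambda_+=0.340$, and the following errors.

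\begin{center}
\begin{tabular}{llcccccc}
\toprule
&&\multicolumn{3}{c}{RR}&\multicolumn{3}{c}{SO}\\
Method&$\alpha$&$V$&$V+h^2D$&Measured&$V$&$V+h^2D$&Measured\\
\midrule
SGD&0&2.54&(fitted)&3.46&1.27&6.47&5.38\\
SGDM&0.8&24.36&30.33&30.38&2.63&(fitted)&9.60\\
SNAG&0.8&24.30&32.82&32.86&2.63&(fitted)&18.44\\
SGDM&0.9&55.26&63.75&63.91&2.55&8.89&8.82\\
SNAG&0.9&55.00&67.85&68.01&2.55&17.88&18.09\\
\bottomrule
\end{tabular}
\end{center}

Six predictions are within $1.2\%$ of the measurement. The one for SGD-SO is $20\%$ too high. A plausible cause is that \cite{DE} keeps each permutation for $1.5\cdot10^5$ iterations, which for SGD is only about twice the relaxation time $1/(\gamma\lambda_{\min})$.

\begin{thebibliography}{99}\small
\bibitem{AMP} R. Aguech, E. Moulines, P. Priouret. On a perturbation approach for the analysis of stochastic tracking algorithms. \emph{SIAM J. Control Optim.}, 2000.
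\bibitem{Ban} K. Banman, L. Peet-Pare, N. Hegde, A. Fyshe, M. White. Resonance in weight space: covariate shift can drive divergence of SGD with momentum. arXiv:2203.11992.
\bibitem{CS} M. Cattaneo, B. Shigida. Modified loss of momentum gradient descent: fine-grained analysis. arXiv:2509.08483.
\bibitem{DeSa} C. De Sa, T. Ahle, Y. Bulatov, C. R\'e. Stochastic optimization under power-law spectra: tight bounds and shuffling analysis. arXiv:2609.36271.
\bibitem{Dia} P. Diaconis. \emph{Group Representations in Probability and Statistics}. IMS, 1988.
\bibitem{DS} P. Diaconis, M. Shahshahani. Generating a random permutation with random transpositions. \emph{Z. Wahrsch. Verw. Gebiete}, 1981.
\bibitem{DDB} A. Dieuleveut, A. Durmus, F. Bach. Bridging the gap between constant step size stochastic gradient descent and Markov chains. \emph{Ann. Statist.}, 2020.
\bibitem{DE} C. Domingo-Enrich. Computing the variance of shuffling stochastic gradient algorithms via power spectral density analysis. arXiv:2206.00632.
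\bibitem{EVV} K. Emmanouilidis, E.-V. Vlatakis-Gkaragkounis, R. Vidal. Shuffling the data, stretching the step-size: sharper bias in constant step-size SGD. arXiv:2604.10373.
\bibitem{Git} I. Gitman, H. Lang, P. Zhang, L. Xiao. Understanding the role of momentum in stochastic gradient methods. arXiv:1910.13962.
\bibitem{GOP} M. G\"urb\"uzbalaban, A. Ozdaglar, P. Parrilo. Why random reshuffling beats stochastic gradient descent. \emph{Math. Program.}, 2021.
\bibitem{KBW} I. Kim, S. Balakrishnan, L. Wasserman. Minimax optimality of permutation tests. arXiv:2003.13208.
\bibitem{KR} M. K\"uhn, B. Rosenow. Anti-correlated noise in epoch-based stochastic gradient descent: implications for weight variances in flat directions. arXiv:2306.05300.
\bibitem{LZW} Y. Lee, J. Zummo, W. B. Wu. A nonlinear time-series theory for constant-step SGD with momentum. arXiv:2610.16034.
\bibitem{Li} J. Li. Centered permutation prefixes for SGD with random reshuffling: sharp rates, H\"older geometry, and composite proximal extensions. arXiv:2609.04578.
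\bibitem{Liu} Z. Liu. Random reshuffling dominates stochastic gradient descent. arXiv:2606.32005.
\bibitem{MKR} K. Mishchenko, A. Khaled, P. Richt\'arik. Random reshuffling: simple analysis with vast improvements. \emph{NeurIPS}, 2020.
\bibitem{NPK} L. Nguyen, D. Phan, J. Kalagnanam. Learning to shuffle: block reshuffling and reversal schemes for stochastic optimization. arXiv:2604.00260.
\bibitem{OD} R. O'Donnell. \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{SS} I. Safran, O. Shamir. How good is SGD with random shuffling? arXiv:1908.00045.
\bibitem{SW} L. Shaw, P. Whalley. Randomised splitting methods and stochastic gradient descent. arXiv:2504.04274.
\bibitem{Smith} S. Smith, B. Dherin, D. Barrett, S. De. On the origin of implicit regularization in stochastic gradient descent. \emph{ICLR}, 2021.
\bibitem{Ying} B. Ying, K. Yuan, S. Vlaski, A. Sayed. Stochastic learning under random reshuffling with constant step-sizes. \emph{IEEE Trans. Signal Process.}, 2019.
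\end{thebibliography}

\appendix

\section{Estimates for the linear system}

\begin{lemma}\label{lem:kernel}
Let $\Delta$ be the forward difference in $r\in\mathbb Z$. Then
\[
\sum_r\|H_r\|\lesssim1,\qquad\sum_r\|\Delta H_r\|\lesssim h,\qquad\sum_r\|\Delta^2H_r\|\lesssim\gamma,
\]
and the same holds for $G$. For $\lambda\in[\mu,L]$ and $|\omega|\le\pi$, we have $|p_\lambda(e^{\mathrm i\omega})|\asymp(h+|\omega|)(\eps+|\omega|)$.
\end{lemma}

\begin{proof}
We have $p_\lambda(1-t)=t^2-\eps(1+(1+\beta)h\lambda)t+\eps h\lambda$. Since $h\le c_0\eps$, its roots are real and satisfy $t_1\in[h\lambda/2,2h\lambda]$, $t_2\in[\eps/2,3\eps/2]$ and $t_2-t_1\ge\eps/2$. On the $\lambda$-eigenspace of $A$, for $r\ge0$ and $m=0,1,2$,
\[
\Delta^mH_r=-\gamma\,\frac{(-t_1)^m(1-t_1)^r-(-t_2)^m(1-t_2)^r}{t_2-t_1}.
\]
Hence $\|\Delta^mH_r\|\lesssim h^{m+1}(1-h\mu/2)^r+h\eps^m(1-\eps/2)^r$, and the sum over $r\ge0$ is $\lesssim h^m+h\eps^{m-1}$. The only nonzero term with $r<0$ is $\Delta^2H_{-1}=-\gamma\Id$. The bounds pass to $G_r=(1+\beta)H_r-\beta H_{r-1}$. The last claim follows from $|e^{\mathrm i\omega}-1+t|\asymp t+|\omega|$ for $0<t\le3/2$.
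\end{proof}

\textbf{Centered kernels.} A \emph{slot} is an element of $\mathbb Z$ for WR and RR, and of $\mathbb Z/n\mathbb Z$ for SO. Under SO all inputs are $n$-periodic, so we regard the slots as a single epoch and replace $H_r$ by $\sum_mH_{r+mn}$, and likewise for $G$. For RR and SO define
\[
K_{k,j}=G_{k-j}-\frac1n\sum_{l\text{ in the epoch of }j}G_{k-l},
\]
and for WR put $K_{k,j}=G_{k-j}$. Then $(Gu)_k=\sum_jK_{k,j}u_j$ whenever $u$ sums to zero over each epoch, and for every $u$ under WR. Define $K^H$ from $H$ in the same way. With $\theta=\min(1,n\eps)$ and $\tau=\min(1,nh)$, set
\[
(a,\ell,\rho)=\begin{cases}(h,\ 1,\ h)&\text{for WR},\\(h\theta,\ \tau,\ h)&\text{for RR},\\(h\theta,\ \tau\theta,\ h+1/n)&\text{for SO},\end{cases}\qquad s=\sqrt{a\ell}.
\]
Note that $\theta=1$ if $nh\ge1$, because $h\le\eps$. Since $h\le\tau\le nh$,
\begin{equation}\label{eq:scales}
a\le\min(h,s),\qquad s^2\le h,\qquad\rho s^2\lesssim h\min(h,s),\qquad\text{and}\quad\rho s^2\le2a^2\ \text{ for SO}.
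\end{equation}

\begin{lemma}\label{lem:centered}
We have $\|G_r\|\lesssim\rho$ and $\|K_{k,j}\|\lesssim a$. Every row sum and column sum of $(\|K_{k,j}\|)$ is $\lesssim\ell$, so every row and column has Euclidean norm $\lesssim s$. The same holds for $H$ and $K^H$. Moreover, $V\gtrsim\sigma^2s^2$.
\end{lemma}

\begin{proof}
The three bounds on sums in Lemma~\ref{lem:kernel} survive periodization. The first two give $\|G_r\|\lesssim\rho$. The sequence $\Delta G$ has total variation $\lesssim\gamma$, and it either vanishes at $-\infty$ or has mean zero over a period. Thus $\|\Delta G_r\|\lesssim\gamma$. The oscillation of $G$ over $n$ consecutive lags is therefore $\lesssim\min(h,n\gamma)=h\theta$, which bounds $\|K_{k,j}\|$ for RR and SO.

Row and column sums are at most $2\sum_r\|G_r\|\lesssim1$. For RR they are also at most $\sum_r\sum_{|r'-r|\le n}\|\Delta G_{r'}\|\lesssim nh$. For SO they are also $\lesssim nh\theta$. This gives the bound $\ell$.

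By Lemma~\ref{lem:kernel}, the integrand in \eqref{eq:V} is $\asymp I(\omega)=h^2\eps^2(h+|\omega|)^{-2}(\eps+|\omega|)^{-2}$. Also $r_n(\omega)\asymp\min(1,n^2\omega^2)$, by the first expression in \eqref{eq:rn} for $|\omega|\ge\pi/n$ and the second for $|\omega|\le\pi/n$. We bound $\int I\,dS$ from below in three cases.
\begin{itemize}
\item For WR, and for RR with $nh\ge1$, the interval $[h,2h]$ contributes $\gtrsim h=s^2$.
\item For RR with $nh<1$, we have $Ir_n\gtrsim h^2n^2$ on $[\theta/n,2\theta/n]$, which contributes $\gtrsim h^2n\theta=s^2$.
\item For SO, the set $|\omega|\le2\pi h/\tau$ has $S$-measure $\gtrsim h/\tau$, and $I\gtrsim\tau^2\theta^2$ on it. It contributes $\gtrsim h\tau\theta^2=s^2$.\qedhere
\end{itemize}
\end{proof}

\section{Moment inequalities for sampled sums}

For RR and SO, a \emph{move} transposes the indices in two fixed slots of one epoch. For WR it replaces the index in one fixed slot by an independent copy. Moves preserve the law of the indices. We write $F'$ for the value of $F$ after a move. For a process $u$, let $\delta_p(u)$ be the supremum of $\|u_j-u_j'\|_p$ over all slots $j$ and all moves. We say that $u$ has \emph{degree at most $3$} if it is uniformly bounded and each $u_j$ is a uniformly convergent sum of functions of at most three indices each.

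The next lemma uses random swaps within pairs, a known device for permutation statistics (see \cite[Section 6]{KBW}). Part (a) is a discrete analogue of the $L^2$ bound for Skorohod integrals.

\begin{lemma}\label{lem:sym}
Let $C_1,\dots,C_n$ be linear maps from a finite-dimensional normed space to $\R^d$, with $\sum_iC_i=0$ and $\|C_i\|\lesssim1$. Let $M_j$ be deterministic matrices with $\sum_j\|M_j\|<\infty$, let $u$ have degree at most $3$, and put $F=\sum_jM_jC_{i_j}u_j$. For $2\le p\le8$:

(a) $\|F\|_p\lesssim(\sum_j\|M_j\|^2\|u_j\|_p^2)^{1/2}+\delta_p(u)\sum_j\|M_j\|$.

(b) If all $u_j$ depend only on the indices in the same two slots, then $\|F\|_p\lesssim(\sum_j\|M_j\|^2\|u_j\|_\infty^2)^{1/2}$.
\end{lemma}

\begin{proof}
For WR let $(i_j^*)$ be an independent copy of $(i_j)$. For RR and SO, draw $r$ uniformly from $\mathbb Z/n\mathbb Z$, let $j^*$ be the slot in the epoch of $j$ with $j+j^*\equiv r\pmod n$, and put $i_j^*=i_{j^*}$. In all cases $\E[C_{i_j^*}\mid(i_l)_l]=0$. By Jensen's inequality it suffices to bound $\sum_jM_j(C_{i_j}-C_{i^*_j})u_j$, with $r$ fixed.

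Partition the slots into classes $P$: singletons for WR, and the sets $\{j,j^*\}$ otherwise. The operations that exchange $i_j$ and $i_j^*$ for $j\in P$ are commuting involutions that preserve the joint law. Take independent uniform signs $\xi_P$, and apply the operation of $P$ when $\xi_P=-1$. The sum keeps its law and becomes
\[
\sum_P\xi_PU_P,\qquad U_P=\sum_{j\in P}M_j\tilde C_ju_j,
\]
where $\|\tilde C_j\|\lesssim1$, and $\tilde C_j$ does not depend on $\xi$, although $u_j$ may.

In case (b), at most two signs affect $u$. Bound their two terms directly, condition on these signs, and apply Khintchine's inequality to the other terms.

For (a), let $\E_Q$ be the average over $\xi_Q$, let $\E_\xi$ be the average over all signs, and put $m_P=\sum_{j\in P}\|M_j\|$. Flipping one sign is a move or does nothing, so $\|U_P-\E_QU_P\|_p\lesssim m_P\delta_p(u)$ for all $P,Q$. We may therefore replace $U_P$ by $\bar U_P=\E_PU_P$, at a cost $\lesssim\delta_p(u)\sum_Pm_P$. For $P\ne Q$,
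\[
\E_\xi\langle\xi_P\bar U_P,\xi_Q\bar U_Q\rangle=\E_\xi\langle\xi_P(\bar U_P-\E_Q\bar U_P),\,\xi_Q(\bar U_Q-\E_P\bar U_Q)\rangle,
\]
because each discarded term is odd in $\xi_P$ or in $\xi_Q$. Let $\bar F=\sum_P\xi_P\bar U_P$. The inequalities of Minkowski, Jensen and H\"older give
\[
\big\|\E_\xi\|\bar F\|^2\big\|_{p/2}\lesssim\sum_P\|U_P\|_p^2+\delta_p(u)^2\sum_{P\ne Q}m_Pm_Q .
\]
Finally, $\bar F$ has degree at most $4$ in the signs. Bonami's inequality \cite[Theorem 9.21]{OD}, which extends to Euclidean-valued functions by Minkowski's inequality, gives $(\E_\xi\|\bar F\|^p)^{1/p}\le(p-1)^2(\E_\xi\|\bar F\|^2)^{1/2}$. Taking $L^p$ norms proves (a).
\end{proof}

We use two further standard facts. The first is the Poincar\'e inequality
\begin{equation}\label{eq:poincare}
\|F-\E F\|_2^2\le\frac12\sum_{\rm moves}\|F-F'\|_2^2\ \ \text{(WR)},\qquad\|F-\E F\|_2^2\le\frac1{2n}\sum_{\rm moves}\|F-F'\|_2^2\ \ \text{(RR, SO)}.
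\end{equation}
For WR this is the Efron--Stein inequality. Otherwise it is the spectral gap of random transpositions \cite{DS}, tensorized over epochs.

The second concerns a multilinear map $\Phi$ and families $(X_i),(Y_i),(Z_i)$ that each sum to zero:
\begin{equation}\label{eq:moments}
\E\Phi(X_{i_j},Y_{i_l})=\frac{t_{jl}}n\sum_i\Phi(X_i,Y_i),\qquad\E\Phi(X_{i_j},Y_{i_l},Z_{i_m})=\frac{t_{jlm}}n\sum_i\Phi(X_i,Y_i,Z_i).
\end{equation}
The coefficient is $1$ if all slots coincide. Under RR and SO it is $-1/(n-1)$ for exactly two distinct slots in one epoch, and $2/((n-1)(n-2))$ for three distinct slots in one epoch. In all other cases it is $0$. To see this, take a slot that occurs only once and condition on the indices in the others. In particular, $\sum_l|t_{jl}|\le2$ and $\sum_{l,m}|t_{jlm}|\le6$.

\section{Proofs of Section~\ref{sec:main}}\label{app:main}

Let $\mathcal T_i=\nabla^3f_i(0)$. We define two corrections to the zero-th order model:
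\begin{align*}
u^1_k&=B_{i_k}w^0_k+\tfrac12\mathcal T_{i_k}[w_k^0,w_k^0],&x^1&=Hu^1,&w^1&=Gu^1,\\
u_k^2&=B_{i_k}w_k^1,&x^2&=Hu^2,&w^2&=Gu^2.
\end{align*}
Write $w^1=b+q+\eta$, where $q=G(B_{i_k}w_k^0)_k-b$ and $\eta=\frac12G(\mathcal T_{i_k}[w_k^0,w_k^0])_k$. Similarly, write $x^1=b+q^H+\eta^H$. A norm of a process below means the supremum of that norm over time.

\begin{lemma}\label{lem:exp}
The following bounds hold, and they also hold with $x,q^H,\eta^H$ in place of $w,q,\eta$.

(i) For $m=0,1,2$, $\|w^m\|_\infty\lesssim\ell$ and $\|w^m\|_8\lesssim s$. Also $\|w^1\|_4+\|w^2\|_4\lesssim h$.

(ii) $\|b\|_2\lesssim a$, $\|\eta\|_4\lesssim s^2$, $\|\E q\|\lesssim s^2$ and $\|q\|_2\lesssim\sqrt h\,s$. Under SO, $\|q\|_2\lesssim s^2$.

(iii) $\|w^2\|_2\lesssim hs$.
\end{lemma}

\begin{proof}
We use Lemma~\ref{lem:centered} and \eqref{eq:scales} throughout. The proofs with $H$ as the outer kernel are identical.

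(i) From $w_k^0=\sum_jK_{k,j}y_{i_j}$ we get $\|w^0\|_\infty\lesssim\ell$ and $\delta_\infty(w^0)\lesssim a$. Lemma~\ref{lem:sym}(b), with $u_j=1$, gives $\|w^0\|_8\lesssim s$. Since $\|u_k^1\|\lesssim\|w_k^0\|$, $\|u_k^2\|\lesssim\|w_k^1\|$ and $\sum_r\|G_r\|\lesssim1$, the $L^\infty$ and $L^8$ bounds pass to $w^1$ and $w^2$. Likewise $\|\eta\|_4\lesssim s^2$. Lemma~\ref{lem:sym}(a) gives $\|b+q\|_4\lesssim\sqrt\rho\,s+a\lesssim h$. Hence $\|w^2\|_4\lesssim\|w^1\|_4\lesssim h$.

(ii) Let $m_j=\E[B_{i_j}w_j^0]$, and let $\bar m$ be its average over an epoch. By \eqref{eq:moments}, $\|m_j\|\lesssim a$, and $m_j=0$ under WR. This bounds $b_\RR$. Under SO, Lemma~\ref{lem:sym}(a) gives $\|b\|_2\lesssim s/\sqrt n+a\lesssim a$. The sequence $m_j$ is $n$-periodic and $\sum_rG_r=-A^{-1}$, so $\E q_k=\sum_jK_{k,j}(m_j-\bar m)$. Its norm is $\lesssim\ell a=s^2$.

Next, consider any sum $F=\sum_jM_jB_{i_j}w_j^0$ and a move on a set $J$ of one or two slots. Then
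\[
F-F'=\sum_{l\in J}M_l(B_{i_l}-B_{i_l'})(w_l^0)'+\sum_jM_jB_{i_j}\sum_{l\in J}K_{j,l}(y_{i_l}-y_{i_l'}).
\]
Apply Lemma~\ref{lem:sym}(b) to the second term, conditioning on the new index under WR. This gives
\begin{equation}\label{eq:infl}
\|F-F'\|_2^2\lesssim\sum_{l\in J}\Big(s^2\|M_l\|^2+\sum_j\|M_j\|^2\|K_{j,l}\|^2\Big)\lesssim s^2\sup_j\|M_j\|^2.
\end{equation}
Inserting the first of these bounds into \eqref{eq:poincare} yields $\|F-\E F\|_2^2\lesssim s^2\sum_j\|M_j\|^2$. Up to a deterministic vector, $q_k$ is such a sum, with
\begin{equation}\label{eq:M}
M_j=G_{k-j}\ \ \text{(WR, RR)},\qquad M_j=K_{k,j}\ \ \text{(SO)}.
\end{equation}
Here $\sum_j\|M_j\|^2$ is $\lesssim h$ in the first case and $\lesssim s^2$ in the second. This proves (ii).

(iii) In \eqref{eq:M} we have $\|M_j\|\lesssim h$, so $\delta_2(q)\lesssim hs$ by \eqref{eq:infl}. A move changes at most two of the tensors $\mathcal T_{i_j}$, and it changes each $w_j^0$ by $\lesssim a$. Hence $\delta_2(\eta)\lesssim\rho s^2+as\lesssim hs$. By (ii), $\sqrt\rho\,\|q+\eta\|_2\lesssim hs$ under each scheme. Lemma~\ref{lem:sym}(a) now gives
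\[
\Big\|\sum_jG_{k-j}B_{i_j}(q_j+\eta_j)\Big\|_2\lesssim hs.
\]
The remaining part of $w_k^2$ is $\sum_jK_{k,j}B_{i_j}b$. By Lemma~\ref{lem:sym}(a), its $L^2$ norm is $\lesssim sa+\ell\,\delta_2(b)$. Under WR and RR, $\delta_2(b)=0$. Under SO, \eqref{eq:infl} gives $\delta_2(b)\lesssim s/n$, and $\ell\le nh$. So this part is also $\lesssim hs$.
\end{proof}

Put $\tilde x=x^0+x^1+x^2$ and $\tilde w=w^0+w^1+w^2$. By linearity, $(\tilde x,\tilde w)$ satisfies \eqref{eq:alg} with the gradient replaced by $\nabla f_{i_k}(\tilde w_k)-e_k$, where
\begin{align*}
e_k&=\nabla f_{i_k}(\tilde w_k)-A\tilde w_k-y_{i_k}-u^1_k-u^2_k\\
&=B_{i_k}w_k^2+\tfrac12\mathcal T_{i_k}[w_k^1+w_k^2,\ \tilde w_k+w_k^0]+R_k,\qquad\|R_k\|\le L\|\tilde w_k\|^3/6 .
\end{align*}
Lemma~\ref{lem:exp} and H\"older's inequality give $\bar e:=\sup_k\|e_k\|_2\lesssim hs+s^3\lesssim hs$. The next lemma shows that this defect is not amplified. Its change of variables is standard for momentum methods; see for instance \cite{LZW}.

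\begin{lemma}\label{lem:stab}
$\limsup_{k\to\infty}\|x_k-\tilde x_k\|_2\lesssim\bar e$.
\end{lemma}

\begin{proof}
Let $d_k=x_k-\tilde x_k$, $Y_k=(d_k-d_{k-1})/\eps$ and $X_k=d_k+\alpha Y_k$. Define $\Psi_k(u)=\nabla f_{i_k}(\tilde w_k+u)-\nabla f_{i_k}(\tilde w_k)$, which is $L$-Lipschitz and vanishes at $0$. Then
\[
X_{k+1}=X_k-hg_k,\qquad Y_{k+1}=\alpha Y_k-hg_k,\qquad g_k=\Psi_k(X_k-\nu Y_k)+e_k .
\]
Take $m=1$ under WR or if all $f_i$ are $\mu$-strongly convex, and $m=n$ otherwise. In either case $hm\le c_0$. For $k\ge0$ a multiple of $m$, we claim that
\begin{equation}\label{eq:mono}
\E\sum_{j=k}^{k+m-1}\langle\Psi_j(X_k),X_k\rangle\ge\frac{m\mu}2\|X_k\|_2^2 .
\end{equation}
This is immediate for strongly convex $f_i$. Under WR it holds because $i_k$ is independent of $(X_k,\tilde w_k)$. In the remaining case, $\|\tilde w_j\|\lesssim\ell\le c_0$ and $\|\Psi_j(u)-\nabla f_{i_j}(u)+y_{i_j}\|\le L\|\tilde w_j\|\|u\|$. Summing over the epoch and using $\langle\nabla f(u),u\rangle\ge\mu\|u\|^2$ gives \eqref{eq:mono}. Expanding the square, we obtain
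\[
\Big\|X_k-h\sum_{j=k}^{k+m-1}\Psi_j(X_k)\Big\|_2\le(1-\mu hm/4)\|X_k\|_2 .
\]

Let $\lambda_0=\mu/(16L)$, $N_k=\max(\|X_k\|_2,\|Y_k\|_2/\lambda_0)$ and $R=4LN_k+2\bar e$. If $4Lc_0\le1$, induction on $j=k,\dots,k+m$ gives
\begin{equation}\label{eq:block}
\|X_j-X_k\|_2\le c_0R,\qquad\|Y_j\|_2\le\alpha^{j-k}\lambda_0N_k+(1-\alpha^{j-k})c_0R,\qquad\|g_j\|_2\le R.
\end{equation}
Indeed, the first two bounds follow from the third at earlier times, because $hm\le c_0$ and $h/\eps\le c_0$. They in turn give $\|g_j\|_2\le L(2N_k+2c_0R)+\bar e\le R$.

Put $N_*=16\bar e/\mu$ and $t=1-\alpha^m$. For small $c_0$,
\begin{align*}
\|X_{k+m}\|_2&\le(1-\tfrac{\mu hm}4)N_k+hmL(\lambda_0N_k+2c_0R)+hm\bar e\le(1-\tfrac{\mu hm}8)N_k+\tfrac{\mu hm}8N_*,\\
\|Y_{k+m}\|_2/\lambda_0&\le(1-t)N_k+tc_0R/\lambda_0\le(1-\tfrac t2)N_k+\tfrac t2N_* .
\end{align*}
Also $t\ge\frac12\min(1,m\eps)\ge hm/(2c_0)\ge\mu hm/4$. Therefore
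\[
(N_{k+m}-N_*)_+\le(1-\mu hm/8)(N_k-N_*)_+ .
\]
Since $N_0<\infty$, we get $\limsup N_k\le N_*$ along multiples of $m$. The other times are covered by \eqref{eq:block}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:red}]
Lemmas \ref{lem:exp} and \ref{lem:stab} give $\limsup_k\|x_k-x_k^0-x_k^1\|_2\lesssim hs$ and $\|x^0+x^1\|_2\lesssim s$. Hence
\[
\limsup_{k\to\infty}\big|\E\|x_k\|^2-\E\|x_k^0+b+q_k^H+\eta_k^H\|^2\big|\lesssim hs^2.
\]
Expand the second square and average over an epoch. The terms $\E\|x_k^0\|^2$ and $\E\|b\|^2$ give $V+\E\|b\|^2$. Since $s^2\lesssim V/\sigma^2$, it suffices to show that each other term is $\lesssim hs^2$ in absolute value.

\emph{Terms without $x^0$.} Lemma~\ref{lem:exp}(ii) gives $\|q^H+\eta^H\|_2^2\lesssim hs^2$ and $|\E\langle b,\eta_k^H\rangle|\lesssim as^2$. It also gives $|\E\langle b,q_k^H\rangle|\lesssim as^2$. Here we use $\|q^H\|_2\lesssim s^2$ under SO, and $\|\E q^H\|\lesssim s^2$ otherwise, where $b$ is deterministic.

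\emph{The term $\langle x^0,b\rangle$.} Its average vanishes. Under WR and RR, $b$ is deterministic and $\E x_k^0=0$. Under SO, $x^0$ sums to zero over an epoch.

\emph{The term $\langle x^0,q^H\rangle$.} Let $M_j$ be as in \eqref{eq:M}, with $H,K^H$ in place of $G,K$. By \eqref{eq:moments},
\[
|\E\langle x_k^0,q_k^H\rangle|\lesssim\sum_{l,j,m}\|K^H_{k,l}\|\,\|M_j\|\,\|K_{j,m}\|\,|t_{ljm}|\lesssim\ell ha=hs^2.
\]

\emph{The term $\langle x^0,\eta^H\rangle$.} Split $\mathcal T_i$ into its average $\bar{\mathcal T}$ and the difference $\mathcal T_i-\bar{\mathcal T}$. By \eqref{eq:moments}, the average contributes at most a constant times
\[
\sum_j\|H_{k-j}\|\sum_{l,m,r}\|K^H_{k,l}\|\,\|K_{j,m}\|\,\|K_{j,r}\|\,|t_{lmr}|\lesssim\ell a^2\le hs^2.
\]
For the difference, apply Lemma~\ref{lem:sym}(a) to $u_j=w_j^0(w_j^0)^\top$ with the nuclear norm. We have $\|u\|_2\lesssim s^2$ and $\delta_2(u)\lesssim as$. So this part of $\eta^H$ has $L^2$ norm $\lesssim\sqrt\rho\,s^2+as\lesssim hs$, and the Cauchy--Schwarz inequality finishes the proof.
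\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:model}]
Appendices \ref{app:SO} and \ref{app:RR} construct, for SO and RR, a vector $b^\circ$ with
\begin{equation}\label{eq:bcirc}
\|b-b^\circ\|_2\lesssim s^2,\qquad\E\|b^\circ\|^2=h^2D.
\end{equation}
Since $\|b\|_2\lesssim a$ and $s^2\le a\le h$, this implies
\begin{equation}\label{eq:Dbound}
0\le h^2D\lesssim a^2,\qquad\big|\E\|b\|^2-h^2D\big|\lesssim hs^2\lesssim hV/\sigma^2.
\end{equation}
The first claim follows from $a^2/s^2=a/\ell\le\max(h,1/n)$. For the second, $D$ does not depend on $\gamma$, and for RR and SO the ratio $V/h^2$ has a finite positive limit by Lemma~\ref{lem:V0} below.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
(i) Take $f_{1,2}(x)=(1\pm\delta)x^2/2\pm x$ with $\delta=1/2$. For either order the iterates converge to the two-cycle $(1-\delta)u,\ -(1+\delta)u$, where $u=\gamma/(2-\gamma(1-\delta^2))$. Thus
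\[
\Err=(1+\delta^2)u^2=\tfrac{\gamma^2}4\big(1+\delta^2+\gamma(1-\delta^4)+O(\gamma^2)\big).
\]
Here $V=\gamma^2/(2-\gamma)^2$ and $D=\delta^2/4$, so $\Err-V-\gamma^2D\sim-\delta^4\gamma V$.

(ii) Let $n=3m$ and $f_i(x)=A_ix^2/2+y_ix$, with $A_i=1$ for $i\le2m$ and $A_i=4$ otherwise. Take $y_1=1$, $y_2=-1$ and all other $y_i=0$. Set $\sqrt\gamma=\pi/(4m)$ and $\eps=t\sqrt\gamma$, with $t>0$ fixed. In the coordinates $(x_k,(x_k-x_{k-1})/\sqrt\gamma)$, the linear part of a step is $\Id+\sqrt\gamma\,Q(A_i)+O(\gamma)$, where $Q(\lambda)=\left(\begin{smallmatrix}0&1\\-\lambda&-t\end{smallmatrix}\right)$.

For the order $1,\dots,n$, the linear part of the epoch map tends to $e^{\pi Q(4)/4}e^{\pi Q(1)/2}$ as $m\to\infty$. At $t=0$ this matrix is $\operatorname{diag}(-1/2,-2)$. Hence, for a small fixed $t$ and all large $m$, the affine epoch map has a real eigenvalue below $-1$, and its orbits are unbounded for all initial states outside a line. This order has positive probability, so $\limsup_T\Err_T=\infty$. The roots of $p_2$ are complex with squared modulus $\alpha-2\beta\gamma<1$, so $V<\infty$. Finally, $\gamma=\eps^2/t^2$ and $h=\sqrt\gamma/t\to0$.
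\end{proof}

\section{Proofs of Section~\ref{sec:SO}}\label{app:SO}

The following lemma serves both shuffling schemes.

\begin{lemma}\label{lem:V0}
Under SO or RR with $hn\le c_0$, we have $V=h^2\sigma^2v\,(1+O(hn+h/\eps))$, where, with $z=e^{\mathrm i\omega}$,
\[
v=\int\frac{\eps^2\,dS}{|z-1|^2|z-\alpha|^2}=\int\Big(\frac1{|z-1|^2}-\frac\alpha{|z-\alpha|^2}\Big)dS .
\]
\end{lemma}

\begin{proof}
The two integrands agree because $|z-\alpha|^2=\eps^2+\alpha|z-1|^2$. The number $V^\circ=h^2\sigma^2v$ is \eqref{eq:V} with $p_0$ in place of each $p_{\lambda_m}$. The cross term in $|p_\lambda|^2$ is $\gamma\lambda$ times a cosine polynomial of degree at most two, which has bounded coefficients and vanishes at $\omega=0$. By Lemma~\ref{lem:kernel},
\[
\Big|\frac{|p_0|^2}{|p_\lambda|^2}-1\Big|\lesssim\frac{\gamma^2+\gamma\omega^2}{(h+|\omega|)^2\eps^2}\le\frac{h^2}{(h+|\omega|)^2}+\frac h\eps .
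\]
The second term contributes $\lesssim(h/\eps)V^\circ$ to $|V-V^\circ|$. Under SO we have $|\omega|\ge2\pi/n$, so the first contributes $\lesssim hnV^\circ$. Under RR we have $\gamma^2r_n/|p_0|^2\lesssim h^2n^2$, so the first contributes $\lesssim\sigma^2h^3n^2$. By Lemma~\ref{lem:centered}, this is $\lesssim(hn/\theta)V\le(hn+h/\eps)V$. Thus $|V-V^\circ|\lesssim(hn+h/\eps)(V+V^\circ)$, which gives the claim for small $c_0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:SO}]
(i) By \eqref{eq:Dbound}, it suffices to prove \eqref{eq:bcirc}. Discrete Fourier inversion gives $K_{j,l}=\frac1n\sum_\zeta G(\zeta)\zeta^{j-l}$. Define the real circulant matrix $\mathcal K_{jl}=\frac1n\sum_\zeta\varphi(\zeta)\zeta^{j-l}$, and let
\[
b^\circ=-\frac hn\sum_{j,l}\mathcal K_{jl}\,\Gamma_{i_ji_l}.
\]
This is $b$ with $K$ replaced by $h\mathcal K$. By \eqref{eq:phi}, $K_{j,l}/h\to\mathcal K_{jl}\Id$ as $\gamma\to0$ with $n,\alpha,\beta$ fixed. Since $\mathcal K$ and $\theta$ do not depend on $\gamma$, Lemma~\ref{lem:centered} gives $|\mathcal K_{jl}|\lesssim\theta$. Again by \eqref{eq:phi},
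\[
K_{j,l}-h\mathcal K_{jl}\Id=\sum_mh\mathcal K_{jm}AK_{m,l}.
\]
The norm of this difference is therefore $\lesssim\min(a,na^2)=s^2$. Let $u_j=\sum_l(K_{j,l}-h\mathcal K_{jl}\Id)y_{i_l}$. Then $\delta_2(u)\lesssim s^2$, and $\|u\|_2\lesssim\sqrt n\,s^2$ by Lemma~\ref{lem:sym}(b). Lemma~\ref{lem:sym}(a), with $M_j=-A^{-1}/n$, gives $\|b-b^\circ\|_2\lesssim s^2$.

It remains to compute $\E\|b^\circ\|^2$. Let $\Pi=\Id-\frac1n\mathbf 1\mathbf 1^\top$. The $n\times n$ matrices with zero row and column sums split orthogonally as
\[
\R\Pi\ \oplus\ \{\Pi\operatorname{diag}(u)\Pi:\mathbf 1^\top u=0\}\ \oplus\ W_+\ \oplus\ W_- .
\]
Here $W_+$ consists of the symmetric ones with zero diagonal, and $W_-$ of the antisymmetric ones. Let permutations act simultaneously on rows and columns. Then $W_+$ (for $n\ge4$) and $W_-$ (for $n\ge3$) are the absolutely irreducible representations of shapes $(n-2,2)$ and $(n-2,1,1)$, with dimensions $n(n-3)/2$ and $(n-1)(n-2)/2$ \cite{Dia}. For smaller $n$ they are zero.

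Write $\mathcal K=\bar\varphi\Pi+\mathcal K^++\mathcal K^-$, with $\mathcal K^+$ symmetric and $\mathcal K^-$ antisymmetric. The matrix $\mathcal K^+$ is circulant with trace zero, so its diagonal vanishes. Hence $\mathcal K^\pm\in W_\pm$. Their squared Frobenius norms are $\sum_\zeta(\operatorname{Re}\varphi(\zeta)-\bar\varphi)^2$ and $\sum_\zeta(\operatorname{Im}\varphi(\zeta))^2$.

Each coordinate of the array $\Gamma$ has zero row and column sums. Let $\Gamma^\pm$ be its coordinatewise projections on $W_\pm$. The term $\bar\varphi\Pi$ contributes the constant $-h\bar\varphi\bar\Gamma$ to $b^\circ$. By the Schur orthogonality relations, the other two terms are centered and uncorrelated, and
\[
\E\|b^\circ\|^2=h^2\bar\varphi^2\|\bar\Gamma\|^2+h^2\sum_\pm\|\mathcal K^\pm\|_F^2\,\frac{\|\Gamma^\pm\|_F^2}{n^2\dim W_\pm},
\]
where zero spaces are omitted. We have $\|\Gamma^-\|_F^2=n^2\Omega/4$. For $\mathbf 1^\top u=0$ we have $\|\Pi\operatorname{diag}(u)\Pi\|_F^2=(1-2/n)\|u\|^2$. So the projections of $\Gamma$ on the first two summands have squared norms $n^2\|\bar\Gamma\|^2/(n-1)$ and $\frac n{n-2}\sum_i\|\Gamma_{ii}-\bar\Gamma\|^2$. Subtracting these from the squared norm of the symmetric part gives $\|\Gamma^+\|_F^2$. The two fractions above are thus $\Lambda_\pm$, and $\E\|b^\circ\|^2=h^2D_\SO$.

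(ii) Combine Theorem~\ref{thm:main} and Lemma~\ref{lem:V0} with the identities
\[
\sum_\zeta\frac1{|\zeta-1|^2}=\frac{n^2-1}{12},\qquad\frac1{\eps^2}+\sum_\zeta\frac1{|\zeta-\alpha|^2}=\frac{n(1+\alpha^n)}{(1-\alpha^2)(1-\alpha^n)}.
\]
The first is classical. The second follows by summing the Poisson series $(1-\alpha^2)|z-\alpha|^{-2}=\sum_{r\in\mathbb Z}\alpha^{|r|}z^r$ over all $n$-th roots of unity.
\end{proof}

\section{Proofs of Section~\ref{sec:RR}}\label{app:RR}

\begin{proof}[Proof of Proposition~\ref{prop:RR}]
(i) We again prove \eqref{eq:bcirc}. By \eqref{eq:b} and \eqref{eq:moments},
\[
b=\sum_{r=1}^{n-1}\frac{n-r}{n(n-1)}\cdot\frac1n\sum_iA^{-1}B_iG_ry_i .
\]
The causal kernel of $h\varphi$ is $g_r=-h(1-\nu\alpha^{r-1})$, $r\ge1$. Replacing $G_r$ by $g_r\Id$ gives $b^\circ=-h(\frac12-\nu\chi)\bar\Gamma$, whose squared norm is $h^2D_\RR$. Let $r<n$. Since $\nu\ge\alpha^2$, we have $|g_r|\le h\min(1,(r+1)\eps)\le a$. Lemma~\ref{lem:kernel} gives $\|G_r\|\lesssim\min(h,r\gamma)\le a$. By \eqref{eq:phi}, $G_r-g_r\Id=\sum_{m=1}^{r-1}g_mAG_{r-m}$. Hence $\|b-b^\circ\|\lesssim\min(a,na^2)\le s^2$.

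(ii) We have $\int(1-\cos r\omega)|z-1|^{-2}\,d\omega/2\pi=r/2$. By \eqref{eq:rn} and the Poisson series,
\[
\int\frac{dS}{|z-1|^2}=\sum_{r=1}^{n-1}\frac{r(n-r)}{n(n-1)}=\frac{n+1}6,\qquad\int\frac{dS}{|z-\alpha|^2}=\frac{1-2\alpha\chi}{1-\alpha^2}.
\]
Theorem~\ref{thm:main} and Lemma~\ref{lem:V0} give the claim.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rank}]
By Propositions \ref{prop:SO} and \ref{prop:RR}, the limit of $\Err/\gamma^2$ is $(\sigma^2v+D)/\eps^2$ for each scheme.

(i) For $\alpha=0$ we have $\nu=0$ and $\varphi(e^{\mathrm i\omega})=\frac12+\frac{\mathrm i}2\cot(\omega/2)$. Thus $\operatorname{Re}\varphi(\zeta)=\bar\varphi=1/2$ and $\sum_\zeta(\operatorname{Im}\varphi(\zeta))^2=(n-1)(n-2)/12$. If $n=2$, then $\Omega=0$. The formulas follow.

(ii) The mean minimizes the average squared distance, so for every $y$,
\[
\frac1n\sum_i\|B_iy\|^2\le\frac1n\sum_i\Big\|A_iy-\frac{(\kappa+1)\mu}2y\Big\|^2\le\frac{(\kappa-1)^2\mu^2}4\|y\|^2 .
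\]
Hence $\Omega\le4n^{-2}\sum_{i,j}\|\Gamma_{ij}\|^2\le(\kappa-1)^2\sigma^2$, which proves the first claim.

For the examples, let $u_1,\dots,u_n$ be the unit vertices of a centered regular simplex in $U=\R^{n-1}$. Then $\sum_iu_i=0$ and $\frac1n\sum_iu_iu_i^\top=\Id/(n-1)$. Define $C_i:U\to\bigwedge^2U$ by $C_iu=u_i\wedge u$. On $U\oplus\bigwedge^2U$ take $f_i(x)=\frac12x^\top A_ix+y_i^\top x$, with
\[
A_i=\Id+\frac{\kappa-1}2\begin{pmatrix}\Id\\C_i\end{pmatrix}\begin{pmatrix}\Id\\C_i\end{pmatrix}^{\!\top},\qquad y_i=\begin{pmatrix}u_i\\0\end{pmatrix}.
\]
Since $\|C_i\|\le1$, we have $\Id\preceq A_i\preceq\kappa\Id$. Also $\sum_iC_i=0$ and $\frac1n\sum_iC_iC_i^\top=\frac2{n-1}\Id$. So $A$ is block diagonal, and it equals $\frac{n+\kappa-2}{n-1}\Id$ on $\bigwedge^2U$. Therefore
\[
\Gamma_{ij}=\frac{(\kappa-1)(n-1)}{2(n+\kappa-2)}\begin{pmatrix}0\\u_i\wedge u_j\end{pmatrix},\qquad\bar\Gamma=0,\qquad\sigma=1,\qquad\Omega=\frac{(\kappa-1)^2(n-1)(n-2)}{(n+\kappa-2)^2},
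\]
where we used $n^{-2}\sum_{i,j}\|u_i\wedge u_j\|^2=1-1/(n-1)$. If $n=\lfloor t\kappa^2\rfloor$, then $\Omega/(2(n+1))\to1/(2t)>1$. If $n=\kappa$, then $e_\SO/e_\RR=\frac12+\frac\Omega{4(n+1)}\sim\kappa/16$.

(iii) For fixed $n$, as $\eps\to0$, the quantities $\varphi(\zeta)/\eps$, $(\frac12-\nu\chi)/\eps$ and $v_\SO/\eps^2$ stay bounded. Hence so do $e_\SO$ and $D_\RR/\eps^2$. By Lemma~\ref{lem:V0}, $v_\RR$ is $\eps/(1+\alpha)$ times the Poisson integral at $\alpha$ of the continuous function $r_n(\omega)/|z-1|^2$. By \eqref{eq:rn}, this function equals $n(n+1)/12$ at $\omega=0$. Thus $v_\RR\sim\eps\,n(n+1)/24$.
\end{proof}

\end{document}
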